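\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\mul}{\textsc{PipeMul}}

\title{A Short Proof of Communication Optimality for Parallel Standard and
Karatsuba Integer Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Stefani showed that standard and Karatsuba multiplication of $n$-digit
integers can be run on $P$ processors with distributed memory with optimal
speedup, optimal bandwidth cost, and latency within a factor $O(\log^2 P)$ of
the lower bound. Optimality is asymptotic and refers to the respective class
of algorithms. The result assumes $n\ge P$ and local memories of
$M\ge\max\{\kappa n/P,\log_2P\}$ words, for a sufficiently large constant
$\kappa$. We give a short proof that covers both methods at once. The product
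is written as a sum of the outputs of circuits with $O(P)$ gates each. Every
processor is given a constant number of gates, and the operands are streamed
through the gates, low digits first. The proof lowers the latency factor to
$O(\log P)$. Overlapping the circuits then makes the latency asymptotically
optimal among the algorithms of each class that use the same input layout and
an input-independent communication schedule.
\end{abstract}

\section{Introduction}\label{sec:intro}
Cryptography and computer algebra both depend on the multiplication of long
integers. For $n$-digit factors, the standard method uses $\Theta(n^2)$ digit
operations and Karatsuba's method~\cite{KO63} uses $\Theta(n^{\log_23})$. When
either is run on $P$ processors with private memories of $M$ words, one also
pays for the words that are exchanged (the \emph{bandwidth cost}) and for the
messages that carry them (the \emph{latency cost}). Lower bounds on both costs
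were proved in~\cite{BD19,DS19}. De Stefani~\cite{DS20} then gave two
algorithms, COPSIM and COPK, that have optimal speedup, attain the bandwidth
bounds, and come within a factor $O(\log^2P)$ of the latency bounds.

The length of that proof comes from spreading every intermediate integer over a
group of processors. Sums, comparisons and differences then need parallel
algorithms of their own, and digits must be rearranged around every recursive
call. The rearrangement is designed and analyzed four times, since there are
two methods and each has a breadth-first and a depth-first execution mode.

In this work we give each intermediate value of the recursion to a single
processor, and it does not matter which. There is one algorithm, with one
execution mode. Carries travel between processors only once, at the end, and
the analysis of the recursion amounts to counting gates.

\paragraph{Related work}
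The closest work is~\cite{DS20}, whose combination of breadth-first and
depth-first steps comes from the parallel Strassen algorithm of Ballard et
al.~\cite{BDHLS12}. Nissim, Schwartz and Spiizer~\cite{NSS24} continue this
line with a fault-tolerant parallel Toom--Cook algorithm.

Each of our tools has a precedent. Multiplying integers as polynomials and
postponing the carries is classical (see, e.g.,~\cite{SS71}, and~\cite{NSS24}
for the parallel setting). We resolve the carries by the usual prefix
computation~\cite{KS73,LF80}. Dyka and Langendoerfer~\cite{DL05} save chip area
by forming Karatsuba's subproducts one at a time from the original operands and
accumulating their contributions. Bj\"orklund and Kaski~\cite[Section~3]{BK16}
similarly split Yates's algorithm into independent parts of about the size of
the input. Our pruned circuits are an instance of this idea. Digit-serial
addition and pipelining are standard in hardware; see~\cite{CS83} for a
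pipelined multiplier and~\cite{PN25} for a pipelined Strassen recursion. What
we add is the observation that these tools, applied to blocks of the right
length, attain the communication bounds with no designed data layout.

\paragraph{Our contributions}
Let $\omega=2$ for the standard method and $\omega=\log_23$ for Karatsuba's.
Write $T$, $BW$ and $L$ for the computational, bandwidth and latency costs on
the critical path. The factors and the product are distributed evenly, in
intervals of consecutive digits.

\begin{theorem}[Communication optimality]\label{thm:main}
There is an absolute constant $\kappa$ such that, if $n\ge P\ge2$ and
$M\ge\max\{\kappa n/P,\log_2P\}$, then each of the two methods has a parallel
implementation with
\begin{gather*}
T=O\Big(\frac{n^\omega}{P}\Big),\qquad
BW=O\Big(\Big(\frac nM\Big)^{\omega}\frac MP+\frac{n}{P^{1/\omega}}\Big),\\
L=O\Big(\Big(\Big(\frac nM\Big)^{\omega}\frac1P+1\Big)\log P\Big).
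\end{gather*}
Among standard (respectively, Karatsuba-based) algorithms, its speedup and
bandwidth cost are asymptotically optimal, and its latency is within a factor
$O(\log P)$ of optimal.
\end{theorem}

This gives Theorems~1 and~2 of~\cite{DS20}, with $\log P$ in place of
$\log^2P$. The hypotheses are those of the detailed statements there
(Theorems~12 and~15), except that we do not compute numerical constants such as
$\kappa$. As there, the least memory allowed totals $O(n)$ words when
$P\log P=O(n)$.

It is asked in~\cite{DS20} whether the gap in the latency can be closed. A
change of schedule, not needed for Theorem~\ref{thm:main}, does so.

\begin{theorem}[Optimal latency]\label{thm:latency}
Under the hypotheses of Theorem~\ref{thm:main}, and with the same bounds on $T$
and $BW$, one can achieve $L=O\big((n/M)^\omega/P+\log P\big)$. This is
asymptotically optimal among standard (respectively, Karatsuba-based)
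algorithms with the same input layout whose communication schedule does not
depend on the values of the factors.
\end{theorem}

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the model and recalls the lower bounds.
Section~\ref{sec:overview} reduces the problem to a product of polynomials, and
Section~\ref{sec:components} gives three subroutines. Theorem~\ref{thm:main} is
proved in Section~\ref{sec:alg} and Theorem~\ref{thm:latency} in
Section~\ref{sec:latency}.

\section{Preliminaries}\label{sec:prelim}
We work in the model of~\cite{DS20}. The task is to compute $C=AB$ for
$0\le A,B<s^n$. Integers are stored in base $s\ge2$, one digit per word, and
arithmetic on single digits has unit cost. The processors are numbered
$0,\dots,P-1$. Any processor can send a message of up to $M$ words to any
other, but it takes part in only one message at a time. As in~\cite{DS20},
index computations are not charged; our schedules depend only on $n$, $P$ and
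$M$. All implied constants are absolute.

Let $r=4$ for the standard method and $r=3$ for Karatsuba's, so that
$r=2^\omega$. Either method makes $r$ half-length calls, which can reuse the
same space, and does linear additional work. This gives the following textbook
fact.

\begin{fact}\label{fact:seq}
One processor can multiply two $m$-digit integers with $O(m^\omega)$ operations
and $O(m)$ words of memory.
\end{fact}

\subsection{Data layout}
Processor $j$ starts with the $j$-th interval of $\lceil n/P\rceil$ digits of
$A$ and of $B$. It must end with the $j$-th interval of $2\lceil n/P\rceil$
digits of $C$. The last intervals may be short or empty. Our algorithm uses
only that each processor is assigned one interval of at most $8n/P$ digits of
each of $A$, $B$ and $C$.

\subsection{Performance metrics}
The costs $T$, $BW$ and $L$ count digit operations, words and messages on the
critical path. Thus simultaneous messages between disjoint pairs of processors
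count once.

Our algorithm runs in \emph{rounds}. In a round, each processor computes
locally and then sends and receives $O(1)$ messages. These messages form a
multigraph of bounded degree, which greedy edge coloring splits into $O(1)$
matchings. A round with messages of at most $z$ words therefore adds $O(1)$ to
$L$ and $O(z)$ to $BW$.

\subsection{Communication lower bounds}
We use the following known bounds only to recognize our costs as optimal. They
are the ones collected in~\cite[Section~2.3]{DS20}.

\begin{theorem}[{\cite[Theorem~4.2]{BD19}, \cite[Corollaries~8 and~12]{DS19}}]
\label{thm:lower}
Consider a standard or Karatsuba-based algorithm that multiplies $n$-digit
integers on $P$ processors. If $M<n$, then
$BW=\Omega\big((n/M)^\omega M/P\big)$ and $L=\Omega\big((n/M)^\omega/P\big)$.
If each processor starts with $O(n/P)$ digits of each factor, then, for any
$M$, $BW=\Omega(n/P^{1/\omega})$ and $L=\Omega(1)$.
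\end{theorem}

\section{Overview of the strategy}\label{sec:overview}
The algorithm has two integer parameters, $k=2^d$ and $m$, subject to
\begin{equation}\label{eq:par}
P^{1/\omega}\le k\le 2P,\qquad km\ge n,\qquad m\ge\log_2(2P).
\end{equation}
They are chosen in Section~\ref{sec:compare}. Put $\beta=s^m$, and call the
base-$\beta$ digits of an integer its \emph{limbs}. Then $A=a(\beta)$ and
$B=b(\beta)$, where the polynomials $a(x)$ and $b(x)$ have the $k$ limbs of $A$
and of $B$ as coefficients. Hence $C=\sum_{i<2k}c_i\beta^i$, where
$ab=\sum_i c_ix^i$. By~\eqref{eq:par} we have $k\le\beta$, so
\[
0\le c_i<k\beta^2\le\beta^3 .
\]
It therefore suffices to compute $ab$ over the ring
$R=\mathbb Z/\beta^3\mathbb Z$. Elements of $R$ are stored as strings of $3m$
digits, so neither signs nor growth of intermediate values need attention.

For $0\le i<2k$, the \emph{home} of $c_i$ and of the $i$-th limbs of $A$, $B$
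and $C$ is processor $i\bmod P$. A processor is home to at most four indices.

Call a computation a \emph{pass} if it uses $O(m)$ words per processor and has
\[
T=O(m^\omega),\qquad BW=O(m),\qquad L=O(\log P).
\]
We shall compute $C$ in $O(k^\omega/P)$ passes.

\section{Parallel algorithmic components}\label{sec:components}

\subsection{Streaming a circuit}
A \emph{small circuit} has $O(P)$ gates with values in $R$, arranged in
$O(\log P)$ layers. Layer $0$ holds the inputs. Every other gate reads $O(1)$
gates of lower layers, and every gate is read $O(1)$ times. At most one layer
consists of \emph{product gates}, which multiply two operands. All other
non-input gates are \emph{sum gates}, which add their operands with signs
$\pm1$. Copies and the empty sum are allowed.

\begin{lemma}\label{lem:stream}
Let the gates of a small circuit be placed arbitrarily, with $O(1)$ on each
processor. If each input is known where its gate is placed, then the circuit
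can be evaluated in one pass.
\end{lemma}

\begin{proof}
Suppose first that there are no product gates. Let $h=\lceil\log_2P\rceil\le m$.
Cut the $3m$ digit positions into $h$ intervals of length $O(m/h)$. This cuts
every value into \emph{packets} $0,\dots,h-1$, least significant first.

A sum gate can work one packet at a time. If packet $i$ has $z$ digits, the gate
adds the signed $i$-th packets of its operands to its current carry, initially
$0$, and divides by $s^z$. The remainder is packet $i$ of the result, and the
quotient is the new carry. The absolute value of the carry never exceeds the
number of operands. Dropping the last carry reduces the sum modulo $\beta^3$.

In round $i+j$, let every gate of layer $j$ produce its packet $i$ and send it
to its readers. The packets that it needs were sent in earlier rounds. There
are $h+O(\log P)=O(h)$ rounds. In each, a processor does $O(m/h)$ operations
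and handles $O(1)$ messages of $O(m/h)$ words. So $T$ and $BW$ are $O(m)$, and
$L=O(\log P)$. Each processor stores $O(1)$ elements of $R$.

If there is a product layer, stream the layers below it, compute all the
products simultaneously by Fact~\ref{fact:seq}, and stream the layers above it.
\end{proof}

\subsection{Gathering and scattering limbs}
The conversion between the given layout and the limbs is itself a small
circuit.

\begin{lemma}\label{lem:move}
One pass brings the limbs of $A$ and $B$ to their homes. One pass takes the
limbs of $C$ from their homes to the output layout.
\end{lemma}

\begin{proof}
Cut each processor's interval at the limb boundaries. The interval has at most
$8n/P\le16m$ digits, so it yields $O(1)$ pieces. A limb is the sum of its at
most $P$ pieces, each padded with zeros. Add them along a balanced binary tree
and copy the result to the home of the limb. These trees have $O(P)$ gates in
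all. Spread their inner gates evenly over the processors and apply
Lemma~\ref{lem:stream}. For $C$, use such trees in reverse: each gate copies
its parent, and each leaf keeps the digits of its own piece.
\end{proof}

\subsection{Resolving the carries}
The last component is a carry-lookahead adder~\cite{KS73,LF80}.

\begin{lemma}\label{lem:carry}
Given the $c_i$ at their homes, one pass computes the limbs of $C$ at their
homes.
\end{lemma}

\begin{proof}
Split $c_i=c_{i,0}+c_{i,1}\beta+c_{i,2}\beta^2$ into limbs. After one round,
the home of index $i$ can form
\[
e_i=c_{i,0}+c_{i-1,1}+c_{i-2,2}\le3\beta-3,
\]
where terms with a negative index are $0$. Since $C<\beta^{2k}$, we have
$C=\sum_{i<2k}e_i\beta^i$. So limb $i$ of $C$ is $(e_i+\gamma_i)\bmod\beta$,
where
\[
\gamma_0=0,\qquad\gamma_{i+1}=f_i(\gamma_i),\qquad
f_i(\gamma)=\lfloor(e_i+\gamma)/\beta\rfloor .
\]
Each $f_i$ maps $\{0,1,2\}$ to itself. It is thus a table of constant size,
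found with $O(m)$ operations. Start with $F_i=f_i$. For $j=0,\dots,d$, use one
round to replace $F_i$ by $F_i\circ F_{i-2^j}$ for all $i\ge2^j$. Afterwards
$F_i=f_i\circ\dots\circ f_0$, and one more round delivers
$\gamma_{i+1}=F_i(0)$ to the home of index $i+1$. These $O(\log P)$ rounds cost
$O(1)$ operations and words each, and $\log_2P\le m$.
\end{proof}

\section{Communication-optimal standard and Karatsuba multiplication}
\label{sec:alg}

\subsection{The product as a sum of small circuits}
Split the factors into halves, $a=a'+ya''$ and $b=b'+yb''$, where $y=x^{k/2}$.
The two methods apply, recursively, the identities
\begin{align*}
ab&=a'b'+y\,a'b''+y\,a''b'+y^2a''b'' &&(r=4),\\
ab&=(1-y)\,a'b'+y\,(a'+a'')(b'+b'')+(y^2-y)\,a''b'' &&(r=3).
\end{align*}
Each has $r$ terms, with one half-length product in each term. The recursion
ends at depth $d$ with $r^d=k^\omega$ products in $R$. That may be too many for
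a small circuit, so we prune it. Put
\[
g=\lceil\log_rP\rceil,\qquad\ell=d-g,\qquad Q=r^\ell\le k^\omega/P .
\]
Here $\ell\ge0$, because $r^d\ge P$ by~\eqref{eq:par}. For each of the $Q$
words $\tau=(\tau_0,\dots,\tau_{\ell-1})\in\{1,\dots,r\}^\ell$, let
$G_\tau(a,b)$ be the result of the following recursion: \emph{a call at depth
$j<\ell$ computes and returns only term number $\tau_j$ of the identity, while
deeper calls use all $r$ terms.}

\begin{lemma}\label{lem:prune}
We have $ab=\sum_\tau G_\tau(a,b)$, and the coefficients of each $G_\tau(a,b)$
are computed from those of $a$ and $b$ by a small circuit.
\end{lemma}

\begin{proof}
A call at depth $\ell$ returns the product of its operands, and each call above
it returns a fixed polynomial multiple of the result of its only child. By the
identity, summing over $\tau_{\ell-1}$ therefore has the effect of making the
call at depth $\ell-1$ return its full product. Summing in turn over
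$\tau_{\ell-2},\dots,\tau_0$ gives $ab$.

For a call at depth $j$, put one gate in layer $j$ for each of its $2k/2^j$
operand coefficients, and one gate in layer $2d+1-j$ for each of its $2k/2^j-1$
result coefficients. There are $2d+2=O(\log P)$ layers, and layer $d+1$
consists of the products. By the identities, every other non-input gate is a
signed sum of at most five gates of the preceding layer, and every gate is read
at most twice. There is one call at each depth $j<\ell$, and there are $r^i$
calls at depth $\ell+i$. As $r\ge3$, the number of gates is at most
\[
4\sum_{j<\ell}\frac{k}{2^j}+4\sum_{i=0}^{g}r^i\,2^{g-i}
\;\le\;8k+12\,r^g\;=\;O(P).\qedhere
\]
\end{proof}

\subsection{The algorithm}
Algorithm \mul{} has three steps.
\begin{enumerate}
\item Bring the limbs of $A$ and $B$ to their homes, and keep them there.
\item For each $\tau$ in turn, evaluate the circuit for $G_\tau$, with its input
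and output gates at their homes and the other gates spread evenly. Add each
output, in $R$, to a running total kept at its home.
\item Resolve the carries in the totals, and move $C$ to the output layout.
\end{enumerate}

\begin{theorem}\label{thm:cost}
Under~\eqref{eq:par}, \mul{} computes $AB$ with $O(m)$ words per processor and
\[
T=O(Qm^\omega),\qquad BW=O(Qm),\qquad L=O(Q\log P).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prune}, the totals after step~2 are the $c_i$ modulo
$\beta^3$, which are the $c_i$ themselves. By
Lemmas~\ref{lem:stream}--\ref{lem:prune}, the algorithm consists of $Q+3$
passes. Only the limbs and the totals are kept from one pass to the next.
\end{proof}

\subsection{Comparison with the lower bounds}\label{sec:compare}
It remains to make the limbs as long as the memory permits, while leaving at
least $P$ products to share out.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
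Fix an integer constant $\kappa_0$ such that \mul{} uses at most $\kappa_0m/4$
words per processor. Suppose first that $M\ge\kappa_0\max\{n/P,\log_2P\}$. Let
\[
\mu=\min\Big\{\frac M{\kappa_0},\frac n{P^{1/\omega}}\Big\},\qquad
k=2^{\lceil\log_2(n/\mu)\rceil},\qquad
m=\big\lceil\max\{\mu,\log_2(2P)\}\big\rceil .
\]
Since $P^{1/\omega}\le n/\mu\le P$, conditions~\eqref{eq:par} hold. Since
$n/P^{1/\omega}\ge P^{1/3}\ge\frac12\log_2P$, we have
$\mu\ge\max\{1,\frac12\log_2P\}$. Hence $m\le4\mu$, and the algorithm fits in
memory. As $Q\le(2n/\mu)^\omega/P$, Theorem~\ref{thm:cost} gives
\[
T=O\Big(\frac{n^\omega}P\Big),\qquad
BW=O\Big(\Big(\frac n\mu\Big)^\omega\frac\mu P\Big),\qquad
L=O\Big(\Big(\frac n\mu\Big)^\omega\frac{\log P}P\Big).
\]
The two possible values of $\mu$ give the two terms in each of the claimed
bounds on $BW$ and $L$.

Next we remove the factor $\kappa_0$ in front of $\log_2P$ by pooling memories.
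Let $t=2\kappa_0$, let $\kappa$ be large in terms of $t$, and assume only
$M\ge\max\{\kappa n/P,\log_2P\}$. If $P<2t$, the first case applies already.
Otherwise form $P'=\lfloor P/t\rfloor$ teams, each of between $t$ and $2t$
consecutive processors. A team acts as one processor with
$\kappa_0M\ge\kappa_0\max\{n/P',\log_2P'\}$ words, and its intervals have at
most $8n/P'$ digits, so the first case applies to the teams. About half of each
member's memory is left as workspace. In a round, a team has to copy, add,
multiply or transmit $O(1)$ strings of at most $z=O(M)$ digits. Each such task
splits into $O(1)$ tasks that fit in one workspace (a multiplication does so by
$O(1)$ levels of the recursion). Fetching their operands and storing their
results takes $O(1)$ messages of $O(z)$ words. The lengths $z$ sum to $O(m)$
over the rounds of a pass, so all costs change by constant factors only.

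Finally, \mul{} forms each depth-$d$ subproduct of the chosen method exactly
once, and completes it by the same method. Its speedup over the sequential cost
$\Theta(n^\omega)$ is $\Omega(P)$. By Theorem~\ref{thm:lower}, our bound on $BW$
is within a constant factor of a lower bound, and our bound on $L$ is within a
factor $O(\log P)$ of one. (For $M\ge n$, the terms that do not involve $M$
dominate.)
\end{proof}

\section{Latency-optimal multiplication}\label{sec:latency}
Step~2 lets one circuit finish before the next begins. This wait is
unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:latency}]
The circuits of Lemma~\ref{lem:prune} have the same layer sizes, and their wires
join consecutive layers. Number them $q=0,\dots,Q-1$, and use the same gates and
the same placement for all of them; only the wires and signs depend on $q$. Now
cut each value into $h=\lceil(\log_2P)/Q\rceil\le m$ packets. Let a gate of
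layer $j$ produce and send packet $i$ of its value in circuit $q$ in round
\[
qh+i+j\quad\text{if }j\le d,\qquad\qquad qh+i+j+h\quad\text{if }j>d .
\]
Each gate produces at most one packet per round, and a sum gate uses packets
sent in the preceding round. The product gates have their complete operands for
circuit $q$ before round $qh+h+d+1$, and they all multiply in that round. They
hold data of at most three circuits at a time. The output gates add their
values to the totals as these are completed. Thus the memory is still $O(m)$.

There are $(Q+1)h+2d+1=O(Qh)$ rounds. Each costs $O(m/h)$ words and operations,
except that $O(Q)$ of them cost $O(m^\omega)$ operations. So $T=O(Qm^\omega)$
and $BW=O(Qm)$ as before, while $L=O(Qh)=O(Q+\log P)$. The choice of parameters
and the pooling in Section~\ref{sec:compare} apply unchanged, and give the upper
bound.

For optimality, by Theorem~\ref{thm:lower} it suffices to show
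$L=\Omega(\log P)$, which follows from the usual fan-in argument. Fix
$B=s^n-1$. The digit of $AB$ of weight $s^{n-1}$ is $0$ for $A=0$, and it is
$s-1$ for $A=s^i$ with $0\le i<n$. It therefore depends on every digit of $A$,
and these start on more than $P/2$ processors. In a fixed schedule, each step of
simultaneous messages at most doubles the largest number of processors whose
initial data can influence any one processor. Hence $2^L>P/2$.
\end{proof}

\section{Conclusion}
For $n\ge P$ and $M\ge\max\{\kappa n/P,\log_2P\}$, the communication optimality
of parallel standard and Karatsuba multiplication rests on two facts. The
product is a sum of $O(k^\omega/P)$ small circuits, and streaming a small
circuit takes the bandwidth of a constant number of limbs. We have not tried to
optimize constants. The free placement of gates relies on the complete network
of the model, and on a sparse network it would have to be chosen with care.

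\end{document}
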